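# Instance-Optimal Regret for Decoupled Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit, the learner plays one of $k$ arms in each round and observes an arm of its choice. We ask what regret is attainable on each individual stochastic instance. The benchmark is the best algorithm that is told all the means, but not which arm has which. For Bernoulli means in $[1/4,3/4]$, a single parameter-free algorithm comes within a factor $O(\log k)$ of this benchmark on every instance and at every horizon, and no algorithm achieves $o(\log k)$. The regret is governed by an explicit function of the gaps, which can be almost as small as the square root of the sum of inverse gaps. The upper bounds rest on a theorem about pure exploration: given $O(\log k)$ times as many samples, Sequential Halving matches the simple regret of the informed optimum up to a constant, on every such instance and for every budget. We also treat piecewise stationary and adversarial rewards.

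## 1. Introduction

A radio can often sense one channel while transmitting on another. Avner, Mannor and Shamir (2012) modeled this as a *decoupled* bandit, in which the played arm determines the reward and a separately queried arm determines the feedback. The worst-case regret is still of order $\sqrt{kT}$. Their question was how far the dependence on $k$ can be reduced when the rewards are favorable, and they gave improved bounds for stationary and piecewise stationary rewards with few good arms.

Later work obtained regret independent of $T$ for stationary rewards. With a unique best arm and gaps $\Delta_i$, the best published bound we know is of order $\sqrt{k\sum_i\Delta_i^{-2}}$. This is at least $\sum_i1/\Delta_i$, and hence at least linear in $k$. Such bounds do not tell us what is possible on a given instance.

We study that question directly. Call an algorithm *informed* if it knows the horizon and the list of means, and only has to discover how the means are assigned to the arms. It knows how many arms are worth examining, how accurately to measure them, and when it has found a best one. We show that in the decoupled model, all this knowledge is worth a factor of $\Theta(\log k)$ in the worst case.

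Our contributions are as follows.

- **Simple regret.** Sequential Halving with $O(n\log k)$ queries has, up to a constant, the simple regret of the best informed algorithm with $n$ queries (Thm. 1). There is no additive term. The result covers budgets below $k$, ties and near-ties, and exponentially small regret.
- **Decoupled regret.** One algorithm is within $O(\log k)$ of the informed optimum on every instance and horizon (Thm. 2). This factor is the best possible (Thm. 7).
- **An explicit rate.** A function $\Phi$ of the gaps gives the long-run regret up to the same factor (Thm. 3). On a natural instance with a unique best arm, the regret is $O(\sqrt k\log^2k)$, while every standard bandit algorithm, even an informed one, pays $\Omega(k)$ (Thm. 4).
- **Changing rewards.** The guarantee extends to unknown change points, at the cost of logarithms and a term independent of $k$ (Thm. 5). It is also compatible with $\tilde O(\sqrt{kT})$ adversarial regret (Thm. 6).

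All proofs are in the appendix.

**Related Work.** Rouyer and Seldin (2020) obtained decoupled regret $O(k/\Delta_{\min})$ together with $O(\sqrt{kT})$ adversarial regret. Jin, Liu and Luo (2023) improved the former to the bound quoted above, and Kim, Lee and Oh (2026) gave a computationally cheaper algorithm. In standard bandits, optimal adaptation to the number of best arms is impossible (Zhu and Nowak, 2020; Ji et al., 2026).

Stationary decoupled regret is a sum of simple regrets (Bubeck, Munos and Stoltz, 2011), so the closest work is on pure exploration. Sequential Halving is due to Karnin, Koren and Somekh (2013), and our contribution is its analysis. Zhao, Stephens, Szepesvári and Jun (2023) showed that it benefits from having many good arms, and studied the doubling version used here. Their bounds contain further logarithmic factors and do not compare simple regret with the informed optimum on every instance.

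Lower bounds over relabelings go back to Audibert, Bubeck and Munos (2010), whose cyclic rearrangement for a unique best arm is the precursor of our Lemma 2. Lemma 1 builds on the exchange arguments of Simchowitz, Jamieson and Recht (2017). Its last assertion is a version of a bound of Katz-Samuels and Jamieson (2020), who identified the quantity $H(y)$ below as a cost of finding a good arm. Carpentier and Locatelli (2016) proved that not knowing the instance costs a factor $\log k$ in the exponent of the error probability. Thm. 7 needs a different argument, because exponentially rare errors contribute little to cumulative regret.

## 2. Problem Setting

We write $[k]=\{1,\dots,k\}$, with $k\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line.

In round $t$, the learner plays an arm $i_t$, then queries an arm $j_t$ and sees only the reward of $j_t$. A *standard* algorithm must take $j_t=i_t$. Unless stated otherwise, rewards are independent Bernoulli variables. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_k$; the learner sees them under unknown labels. Put

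$$\Delta_i=\mu_1-\mu_i,\qquad m(y)=|\{i:\Delta_i\le y\}|,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{i_t}.$$

An informed algorithm may depend on the sorted vector $\mu$, and faces a uniformly random labeling. We use two benchmarks.

- $r^*(n)$ is the least value of $\mathbb E\Delta_J$ among informed algorithms that make $n$ queries and output an arm $J$.
- $\mathrm{OPT}_T(\mu)$ is the least value of $R_T$ among informed decoupled algorithms.

An algorithm can shuffle the labels itself, so using the worst labeling would give the same values. The function $r^*$ is nonincreasing, $r^*(0)$ is the average gap, and

$$\mathrm{OPT}_T(\mu)\ge\sum_{n=0}^{T-1}r^*(n).\tag{1}$$

Comparisons with these benchmarks assume $\mu\in[1/4,3/4]^k$, so that squared gaps measure statistical distance. Only the lower bounds use this assumption.

## 3. Basic Algorithm and Results

Let $L=\lceil\log_2k\rceil$. The following procedure makes at most $bL$ queries. We allow $b<k$, in which case its first stages discard arms at random.

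> **Algorithm 1: Sequential Halving with stage budget $b$**
>
> Start with all $k$ arms. While the current population has size $N>1$:
>
> 1. Query each of its arms $\lfloor b/N\rfloor$ times. An arm's *score* is the average of these new observations, or $0$ if there are none.
> 2. Keep the $\lceil N/2\rceil$ arms with the highest scores, breaking ties uniformly at random.
>
> Output the remaining arm $J$.

**Theorem 1.** *There is a universal constant $C$ such that for all $k$, all $\mu\in[1/4,3/4]^k$ and all $b\ge1$, Algorithm 1 satisfies*
$$\mathbb E\Delta_J\le C\,r^*(\lfloor b/C\rfloor).$$

The intuition is as follows. When many arms are good, an informed algorithm examines a random subset of just the right size. Sequential Halving does not know this size. However, a stage that cannot tell the arms apart still selects a subset at least as good as a random one. The algorithm therefore passes through every subset size in a single run. The same $L$ stages pay for both the unknown subset size and the unknown gaps.

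To obtain a decoupled algorithm, we repeat the procedure with growing budgets.

> **Algorithm 2: Decoupled Halving**
>
> Epoch $e=0,1,2,\dots$ lasts $2^eL$ rounds. Use its queries to run Algorithm 1 with $b=2^e$. Throughout the epoch, play the output of the preceding epoch. In epoch $0$, play a uniformly random arm.

**Theorem 2.** *For all $\mu\in[1/4,3/4]^k$ and all $T$, Algorithm 2 satisfies*
$$R_T\le C\log k\cdot\mathrm{OPT}_T(\mu).$$

Averaging over $\mu$ shows that Algorithm 2 is also within $O(\log k)$ of the Bayes optimal regret under every exchangeable prior on $[1/4,3/4]^k$.

For an explicit bound, define

$$H(y)=\frac1{m(y)}\sum_{i:\Delta_i>y}\frac1{\Delta_i^2},\qquad \Phi(\mu)=\int_0^1H(y)\,dy.$$

Roughly, $H(y)$ is the time needed to find one of the $m(y)$ arms with gap at most $y$.

**Theorem 3.** *For all $\mu\in[0,1]^k$ and all $T$, Algorithm 2 satisfies $R_T\le C\log k\cdot\Phi(\mu)$. If $\mu\in[1/4,3/4]^k$, then $\lim_{T\to\infty}\mathrm{OPT}_T(\mu)\ge c\,\Phi(\mu)$.*

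The upper bound extends to arbitrary reward distributions on $[0,1]$, by replacing each observation $x$ with a Bernoulli$(x)$ draw. Since $m(y)\ge1$, we have $\Phi(\mu)\le\sum_{\Delta_i>0}1/\Delta_i$. Our bound therefore never exceeds the earlier ones by more than a factor $O(\log k)$. As we show next, it can be polynomially smaller.

## 4. Decoupling Provably Helps in Stationary Settings

The separation proved by Avner et al. relies on a switch of the best arm. A polynomial separation in $k$ holds without any switch, even when the standard algorithm is informed.

**Theorem 4.** *Let $\mu_i=\frac34-\frac12\sqrt{(i-1)/k}$. Algorithm 2 has $R_T=O(\sqrt k\log^2k)$ for every $T$. For $T\ge Ck^{3/2}$, every informed standard algorithm has $R_T\ge ck$.*

Both learners must examine a constant fraction of the arms to find the best one. A standard learner pays for each examination. A decoupled learner quickly finds a fairly good arm and plays it while the search continues. On this instance, $\sum_{i>1}1/\Delta_i$ is of order $k$, and the bound of Jin et al. is of order $k\sqrt{\log k}$.

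## 5. Switching and Adversarial Rewards

Suppose the horizon $T\ge2$ is divided in advance into $S$ segments. Segment $s$ has length $\tau_s$, means $\mu^s$ and gaps $\Delta_i^s$. Regret is measured against the best arm of each segment. If labels are reshuffled at each change, even a learner that is told the change points and all the lists of means pays at least $\sum_s\mathrm{OPT}_{\tau_s}(\mu^s)$.

The next algorithm knows only $k$ and $T$. In the spirit of Lepski's method, it trusts a long history unless a shorter one contradicts it.

> **Algorithm 3: Decoupled Halving for Switching**
>
> Let $\ell=\lceil\log_2T\rceil+1$ and $\eta_j=\sqrt{2^{1-j}\ln T}$. Group the rounds into *ticks* of $P=\ell(L+2)$ rounds. Each scale $j=0,\dots,\ell-1$ gets $L+2$ queries per tick and holds two arms $a_j,c_j$, initially arbitrary. Fix any arm $a_\ell$. Always play $a_0$.
>
> Scale $j$ works in consecutive blocks of $2^j$ ticks. In each block:
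>
> 1. Let $u=c_j$ and $w=a_{j+1}$, as they stand when the block begins. Query each $2^j$ times, and run Algorithm 1 with $b=2^j$.
> 2. At the end, set $a_j=u$ if the average of $u$ exceeds that of $w$ by more than $2\eta_j$, and $a_j=w$ otherwise. Set $c_j$ to the output of Algorithm 1.

**Theorem 5.** *Suppose all means lie in $[1/4,3/4]$, and let $B_s=\max_i\min\{\tau_s\Delta_i^s,1/\Delta_i^s\}$. The expected regret of Algorithm 3 is at most*
$$1+C\log k\,\log T\sum_{s=1}^S\Big(\mathrm{OPT}_{\tau_s}(\mu^s)+B_s\log T\Big).$$

The term $B_s\le\sqr\tau_s$ does not grow with $k$. If each segment has a unique best arm, then $B_s\le1/\Delta_2^s\le\Phi(\mu^s)$, and the regret is $\tilde O(\sum_s\Phi(\mu^s))$.

Free queries also make it inexpensive to protect Algorithm 2 against an adversary. We use the asymmetric aggregation method of Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014).

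**Theorem 6.** *Given $T\ge2$, there is a decoupled algorithm with the following two properties. On each stationary instance, its regret is at most four times that of Algorithm 2, plus $O(1/T)$. On each fixed sequence of rewards in $[0,1]$, its expected regret against the best arm is $O(\sqrt{(k+\log T)T})$.*

## 6. The Necessity of the Logarithmic Factor

The factor $\log k$ in Thm. 2 comes from the number of halving stages, so one might hope that another algorithm avoids it. None does.

**Theorem 7.** *For every sufficiently large $k$ there is a horizon $T$ with the following property. For every decoupled algorithm, there is an instance $\mu\in[1/4,3/4]^k$ and a labeling on which*
$$R_T\ge c\log k\cdot\mathrm{OPT}_T(\mu)>0.$$

The hard instances have only two distinct means. In some, the good arms are rare and easy to recognize. In others, they are common and hard to recognize. There are $\Theta(\log k)$ such regimes, and queries spent on one contribute little to the others.

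## 7. Discussion

Thms. 2 and 7 identify $\Theta(\log k)$ as the optimal ratio to the informed benchmark, and Thm. 3 describes the long-run regret up to that ratio. Our results are theoretical, and we have not optimized the constants.

Several questions remain. Near means $0$ and $1$, an informed algorithm can exploit small variances, and our comparison does not cover this case. We do not claim that the powers of $\log T$ in Thms. 5 and 6 are necessary. Finally, our adversarial guarantee is a worst-case one. An informed benchmark is too strong for arbitrary sequences, since it can anticipate changes, and it would be interesting to find a suitable replacement.

## A. Appendix

### A.1. Proof of Thm. 1

We may assume that some gap is positive. For $m$ of the form $m(y)$, list the numbers

$$\frac{2^jm}{\Delta_{2^jm}^2}\qquad(j\ge3,\ 2^jm\le k)$$

in nonincreasing order as $h_1(m)\ge h_2(m)\ge\cdots$. The list may be empty. Call a pair $(n,r)$ with $n\ge1$ and $r>0$ *admissible* if it satisfies the following two conditions.

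**(A)** For every $M\in[k]$,
$$\frac1M\sum_{i\le M}\Delta_ie^{-n\Delta_i^2}\le r.$$

**(B)** For every $y\ge er$ and every position $\rho$ in the list, with $m=m(y)$ and $\lambda=\ln(y/r)$,
$$h_\rho(m)\le n\min\left\{\frac m\lambda,\ \frac{\max\{1,m/\lambda\}}{\sqrt\rho}\right\}.$$

These conditions are necessary for any informed algorithm and sufficient for Algorithm 1.

**Proposition 1.** *If $\mu\in[1/4,3/4]^k$ and $n\ge1$ is an integer, then $(Cn,Cr^*(n))$ is admissible.*

**Proposition 2.** *If $\mu\in[0,1]^k$, $(n,r)$ is admissible and $b\ge Cn$, then Algorithm 1 has $\mathbb E\Delta_J\le Cr$.*

Together they prove Thm. 1 when $\lfloor b/C\rfloor\ge1$. In the remaining case, Lemma 3(a) below shows that $\Pr(J=i)$ is nonincreasing in $i$, so $\mathbb E\Delta_J\le r^*(0)$. ∎

### A.2. Proof of Proposition 1

Fix an algorithm that makes $n\ge0$ queries and first shuffles the labels. Permuting the means then permutes the law of its run, and we may give arm $i$ the label $i$. Let $\nu_i$ be the number of queries to arm $i$.

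For $x,x'\in[1/4,3/4]$, we have $\mathrm{kl}(x,x')\le6(x-x')^2$ and $|\mathrm{logit}\,x-\mathrm{logit}\,x'|\le6|x-x'|$. Consider $s$ observations whose sum is $sx+W$. The log-likelihood ratio of mean $x'$ to mean $x$ is then at least

$$-6|x-x'|\,|W|-6s(x-x')^2.\tag{2}$$

**Lemma 1.** *Suppose $\Pr(J>m)\le1/2$ and $\Delta_{m+1}>0$. For every $i>m$,*
$$\Pr(J=i)\ge\frac cm e^{-Cn\Delta_i^2},\qquad \Pr(J=i)+\Delta_i^2\,\mathbb E\nu_i\ge\frac cm.$$
*Moreover, for a universal $c_0>0$, if $\Pr(J>m)\le c_0$ then $\sum_{i>2m}\Delta_i^{-2}\le Cnm$.*

*Proof.* Let $U=[m]\cup\{i\}$. For $u\in U$, let $\Pr^u$ be the law with the means of $u$ and $i$ exchanged. By symmetry, $(\mathbf 1_{J=u},\nu_u)$ has the same law under $\Pr^u$ as $(\mathbf 1_{J=i},\nu_i)$ under $\Pr$.

Fix an integer $s\ge1$. Stop the run after its $s$-th query to $U$, or after its output if there is no such query. Let $W_u$ be the sum of the centered observations of $u$ up to that time. Martingale orthogonality gives $\sum_{u\in U}\mathbb EW_u^2\le s/4$. Hence the event $E=\{\max_{u\in U}|W_u|\le\sqrt s\}$ has probability at least $3/4$. By (2), on $E$ every stopped likelihood ratio $d\Pr^u/d\Pr$ is at least

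$$\exp(-12\Delta_i\sqrt s-6s\Delta_i^2)\ge\kappa:=\exp(-6-12s\Delta_i^2).$$

First take $s=n+1$, so that the run is never stopped early. Then

$$(m+1)\Pr(J=i)=\sum_{u\in U}{\Pr}^u(J=u)\ge\kappa\Pr(E,\ J\in U)\ge\kappa/4.$$

Next take $s=\lceil\Delta_i^{-2}\rceil$. Let $Y_u$ be $1/s$ times the number of queries to $u$ in the stopped run, plus the indicator that the stopped run outputs $u$. We have $Y_u\le\Delta_i^2\nu_u+\mathbf 1_{J=u}$, and $\sum_{u\in U}Y_u\ge1$ whenever $J\in U$. Therefore

$$(m+1)\big(\Pr(J=i)+\Delta_i^2\mathbb E\nu_i\big)\ge\sum_{u\in U}\mathbb E^uY_u\ge\kappa/4.$$

This proves both inequalities. If $\Pr(J>m)\le c/2$, at most $m$ arms $i>m$ have $\Pr(J=i)>c/(2m)$. All the others have $\mathbb E\nu_i\ge c/(2m\Delta_i^2)$. Summing, and using that $\Delta_i^{-2}$ is nonincreasing, gives the last assertion. ∎

Exchanging two labels is not enough when errors are very rare, because the best arms may receive most of the queries. The next lemma spreads the change over many labels.

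**Lemma 2.** *If $\rho\le m$ and $h_\rho(m)$ is defined, then*
$$\Pr(J>m)\ge\frac14\exp\left(-\frac{Cnm}{\rho\,h_\rho(m)}\right).$$

*Proof.* The first $\rho$ entries of the list correspond to disjoint blocks of indices $(2^{j-1}m,2^jm]$. Split $[m]$ into $\rho$ nonempty teams of size at most $2m/\rho$, and assign one team to each block.

Consider a team of size $a$ and its block $I_0$. Put $w=|I_0|\ge4a$ and $d=\Delta_{2^jm}$. The means of the team and the block lie in an interval of length $d$. Let $p$ be the largest integer with $2^{-p}w\ge4a$. Repeated bisection gives sets $I_0\supseteq I_1\supseteq\dots\supseteq I_p$ such that $|I_t|\ge2^{-t}w$ and the means in $I_t$ lie in an interval of length $2^{-t}d$.

Define a *reference instance* by giving every team label the mean of one fixed member of $I_p$. Do this for every team, and leave the other means unchanged.

We also define a random relabeling of $\mu$. For $t=p,p-1,\dots,0$, choose $K_t$ uniformly among the $a$-element subsets of $I_t$ disjoint from the earlier choices. At least $2^{-t}w-(p-t)a\ge2^{-t-1}w$ labels are available. Thus any given label belongs to $K_t$ with probability at most $2^{t+1}a/w$. Move the original means around the cycle

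$$\text{team}\to K_0\to K_1\to\dots\to K_p\to\text{team},$$

again for every team.

Compare the relabeled means with the reference means. At a label in $K_t$ they differ by at most $2^{1-t}d$. At a team label they differ by at most $2^{-p}d$, where $2^{-p}\le8a/w$. So at *every* label, the expected squared difference is at most

$$\frac{16ad^2}{w}\le\sigma^2:=\frac{64m}{\rho\,h_\rho(m)}.$$

Consider two joint laws of the relabeling and the run. Under $\mathbb P_0$ the run uses the reference instance, independently of the relabeling. Under $\mathbb P_1$ it uses the relabeled instance. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le6n\sigma^2$.

Let $E$ be the event that the output label lies in none of the sets $K_0$. Then $\mathbb P_0(E)\ge1/2$, since $2a/w\le1/2$, and $\mathbb P_1(E)=\Pr(J>m)$ by symmetry. Data processing gives $\frac12\ln(1/\mathbb P_1(E))-\ln2\le6n\sigma^2$, as required. ∎

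We now prove the proposition. Take an optimal algorithm, and write $r=r^*(n)$.

For (A), apply Lemma 1 with $m=m(2r)$, which is permitted by Markov's inequality. It shows that $r>0$ and that

$$\frac1M\sum_{i\le M}\Delta_ie^{-Cn\Delta_i^2}\le2r+\frac{m}{cM}\sum_{m<i\le M}\Delta_i\Pr(J=i)\le Cr.$$

For (B), let $r'=C'r$ with $C'\ge\max\{4,1/c_0\}$. Take $y\ge er'$, $m=m(y)$ and $\lambda=\ln(y/r')$. Markov's inequality gives $\Pr(J>m)\le e^{-\lambda}/C'$. Comparing each entry of the list with its block gives

$$\sum_\rho h_\rho(m)\le2\sum_{i>2m}\Delta_i^{-2}.\tag{3}$$

Lemma 2 and Lemma 1 now yield, respectively,

$$h_\rho(m)\le\frac{Cnm}{\lambda\min\{\rho,m\}},\qquad h_\rho(m)\le\frac{Cnm}{\rho}.$$

The first bound is always at most $Cnm/\lambda$, and is at most $Cnm/(\lambda\sqrt\rho)$ when $\rho\le m^2$. The second is at most $Cn/\sqrt\rho$ when $\rho>m^2$. This is (B). ∎

### A.3. Proof of Proposition 2

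The population sizes of Algorithm 1 are deterministic and decrease by a factor of at least $3/2$ at each stage. Let $S_N$ be the population of size $N$, and let $Q_N$ be its $\lceil N/4\rceil$-th smallest gap. The *finalists* $F$ are the first population of size at most $8$, and $D$ is their smallest gap.

Draw the scores of all arms at all sizes in advance, independently. For any $x\ge0$, a score at size $N$ deviates from its mean by at least $x$ in a specified direction with probability at most

$$3e^{-bx^2/N}.\tag{4}$$

For $N\le b$ this follows from Hoeffding's inequality. For $N>b$ the bound exceeds $1$ if $x\le1$, and the deviation is impossible if $x>1$.

The first lemma makes precise the comparison with random subsets.

**Lemma 3.**

*(a) If $u<w$, then $\Pr(w\in S_N)\le\Pr(u\in S_N)$. For any third arm $w'$, also $\Pr(w,w'\in S_N)\le\Pr(u,w'\in S_N)$.*

*(b) Let $m\le i\le k$. Stop the algorithm by a rule that depends only on the counts $|S_N\cap[i]|$ seen so far. Let $X$ and $Z$ be the numbers of surviving arms in $[m]$ and $[i]$. If $x+1\le mz/(12i)$, then*
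$$\Pr(X=x,Z=z)\le\tfrac13\Pr(X=x+1,Z=z).$$

*(c) Let $B\ge1$ be an integer and $48B<i\le k$. The first population with at most $48B$ arms from $[i]$ has fewer than $B$ of them with probability at most $3^{-B}$.*

*Proof.* By monotone coupling, the probability that a stage keeps exactly a given set is nondecreasing in the means of the kept arms and nonincreasing in the other means.

Consider a sequence of populations whose last member contains $w$ but not $u$, where $u<w$. Exchange the names $u$ and $w$ throughout. Stages before the elimination of $u$ are unchanged. At that elimination, a kept mean rises and a discarded mean falls. At later stages a kept mean rises. The exchanged sequence is therefore at least as likely as the original. This proves (a).

For (b), an exchange within $[i]$ preserves the stopping rule. A stopped sequence with counts $(x,z)$ admits $(m-x)(z-x)$ exchanges that lead to counts $(x+1,z)$. Each resulting sequence arises in at most $(x+1)i$ ways. Hence

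$$(m-x)(z-x)\Pr(X=x,Z=z)\le(x+1)\,i\,\Pr(X=x+1,Z=z).$$

The assumption on $x$ gives $(m-x)(z-x)\ge mz/4$, and (b) follows.

For (c), condition on a population with more than $48B$ arms from $[i]$, and let $X$ count those that survive the next stage. Apply (b) to this single stage, with the current population as the whole arm set. At least half of it is kept, so (b) applies whenever $x+1\le2B$. Iterating $B$ times gives $\Pr(X<B)\le3^{-B}\Pr(X\le48B)$. Summing over the stage at which the count first falls to $48B$ or below proves (c). ∎

**Lemma 4.** *For $N\ge2$ and $\eta>0$,*
$$\Pr\big(Q_{\lceil N/2\rceil}>Q_N+\eta\mid S_N\big)\le3^Ne^{-b\eta^2/48}.$$

*Proof.* On this event, fewer than $\lceil N/2\rceil/4$ survivors have gap at most $Q_N+\eta$. So at least $N/12$ arms with gap at most $Q_N$ are discarded, and at least $N/12$ arms with gap above $Q_N+\eta$ are kept. Either all of the former score at most $\mu_1-Q_N-\eta/2$, or all of the latter score at least that much. By (4) and a union bound over subsets, the probability is at most $2^N(3e^{-b\eta^2/(4N)})^{N/12}$. ∎

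The next lemma is the main step. Either a good arm becomes a finalist, or fairly good arms come to fill a quarter of a small population.

**Lemma 5.** *Assume (B). Let $y\ge er$, $\lambda=\ln(y/r)$, $v\ge2y$ and $nv^2\ge\lambda/100$. There is a universal constant $C_1$ such that, whenever $b/n$ exceeds a universal constant, the following holds with probability at least $1-Ce^{-2\lambda}$. Either $D\le y$, or $Q_N\le v$ for some size $N$ with $8<N\le C_1nv^2$.*

*Proof.* We may assume $k>8$. Let $m=m(y)$, and call the arms in $[m]$ *good*. Put $A=\lceil2\lambda\rceil$. Let $S^*$ be the first population with at most $48A$ good arms, and let $a$ be their number. Note that $|S^*|>8$.

Let $j$ range over $2$ and all $j\ge3$ with $2^jm\le k$. Set $g_2=v$ and $\rho_2=1$. For $j\ge3$, set $g_j=\Delta_{2^jm}$, and let $\rho_j$ be the position of $2^jm/g_j^2$ in the list. By (B) and the assumption on $v$,

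$$\frac{2^jm}{g_j^2}\le400\,n\min\left\{\frac m\lambda,\ \frac{\max\{1,m/\lambda\}}{\sqrt{\rho_j}}\right\}.\tag{5}$$

*Step 1: $S^*$ is an easy instance.* Let $Z_j$ count the arms of $S^*$ with index at most $2^{j+1}m$. We claim that, with probability at least $1-Ce^{-2\lambda}$,

$$a\ge1\quad\text{and}\quad\frac{4Z_j}{g_j^2}\le C_1n\min\{\rho_j^{-1/4},\,a/\lambda\}\quad\text{for all }j.\tag{6}$$

If $m\le48A$, then $S^*=[k]$, $a=m$ and $m/\lambda\le144$, so (6) follows from (5).

Otherwise, Lemma 3(c) gives $a\ge A$ except with probability $3^{-A}$. Fix $j$ and put

$$i=\min\{k,2^{j+1}m\},\qquad t=A+\lceil\rho_j^{1/4}\rceil,\qquad B=600\cdot2^{j+1}t.$$

We bound $\Pr(Z_j>48B)$, which is zero unless $i>48B$. Stop at the first population with at most $48B$ arms from $[i]$, and let $X,Z$ be as in Lemma 3(b). If $Z_j>48B$, this population comes after $S^*$, so $X\le48A$.

Lemma 3(c) gives $\Pr(Z<B)\le3^{-B}$. For $x\le48A$ and $z\ge B$, we have $x+t\le mz/(12i)$. Applying Lemma 3(b) $t$ times and summing gives $\Pr(X\le48A,\ Z\ge B)\le3^{-t}$. Thus $\Pr(Z_j>48B)\le2\cdot3^{-t}$.

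These probabilities sum over $j$ to at most $C3^{-A}$. Outside these events, $Z_j\le C2^j\lambda\rho_j^{1/4}$ for all $j$. Together with (5) and $m\ge a\ge\lambda$, this proves (6). The constant $C_1$ does not depend on $b$.

*Step 2: A good arm survives.* Condition on the run up to $S^*$, and assume (6). For each size $8<N\le|S^*|$, let $e_N$ be the $\lceil N/4\rceil$-th smallest index in $S^*$, and put $G_N=\max\{v,\Delta_{e_N}\}$. Assign $N$ to $j=2$ if $e_N\le8m$, and otherwise to the $j$ with $2^jm<e_N\le2^{j+1}m$. Then

$$N\le4Z_j,\qquad G_N\ge g_j,\qquad\text{and hence}\qquad N\le C_1nG_N^2.\tag{7}$$

Since $S_N\subseteq S^*$, we have $Q_N\ge\Delta_{e_N}$. If $Q_N\le v$ at one of these sizes, then $G_N=v$, and (7) gives the conclusion. It remains to bound the probability that all good arms are eliminated while $Q_N\ge G_N$ at all these sizes.

Put $q_N=3\exp(-bG_N^2/(16N))$. The sizes assigned to each $j$ decrease geometrically. By (6) and (7), for $b/n$ large enough,

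$$\sum_Nq_N\le C\sum_j\exp\left(-\frac{b}{16C_1n}\max\{\rho_j^{1/4},\lambda/a\}\right)\le e^{-2\lambda/a}.$$

Say that a good arm *stumbles* if its score at one of these sizes $N$ is at most $\mu_1-3G_N/4$. Its gap is at most $G_N/2$, so by (4) it stumbles with probability at most $\sum_Nq_N$. The thresholds are fixed by $S^*$, so these events are independent across arms. All $a$ good arms stumble with probability at most $e^{-2\lambda}$.

Suppose a good arm that never stumbles is eliminated at size $N$, and $Q_N\ge G_N$. At least $N/2$ arms then score above $\mu_1-3G_N/4$. Fewer than $N/4$ arms of $S_N$ have gap below $Q_N$. Hence at least $N/4$ arms of $S_N$ exceed their means by $G_N/4$. This has probability at most

$$2^Nq_N^{N/4}\le3^Ne^{-bG_N^2/64}\le e^{-N-2\lambda}.$$

The last step holds for large $b/n$, by (7) and $nG_N^2\ge\lambda/100$. Summing over $N$ completes the proof. ∎

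We now prove the proposition. Put $z=n^{-1/2}$.

*Reduction to the finalists.* At most three stages remain after $F$ is formed, and they use at most 14 scores. If all these scores are within $x$ of their means, each stage raises the smallest gap by at most $2x$, so $\Delta_J\le D+6x$. Taking $x=\Delta_i/13$ in (4) gives $\Pr(J=i\mid F)\le Ce^{-n\Delta_i^2}$ whenever $\Delta_i\ge2D$ and $b/n$ is large. The same bound is trivial when $\Delta_i\le2z$. Therefore

$$\mathbb E\Delta_J\le2\,\mathbb E[D\mathbf 1_{D>z}]+C\sum_i\Pr(i\in F)\,\Delta_ie^{-n\Delta_i^2}.$$

By Lemma 3(a), the numbers $\Pr(i\in F)$ are nonincreasing, and they sum to at most $8$. Summation by parts and (A) bound the last sum by $8r$. It remains to show that $\mathbb E[D\mathbf 1_{D>z}]\le Cr$. We may assume $k>8$, so $|F|\ge5$.

*Large values of $D$.* Let $\Lambda=\ln(z/r)$ and $y_1=\max\{er,2z\Lambda\}$. For $y\ge y_1$, we have

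$$\lambda=\ln(y/r)=\Lambda+\ln(y/z)\le y/z.$$

Apply Lemma 5 with $v=2y$, and write $w=nv^2\ge4\lambda^2$. Also apply Lemma 4 at every size, with $\eta_N=\sqrt{96(N+\lambda)/b}$. The total failure probability is at most $Ce^{-2\lambda}$. Summing over population sizes,

$$\sum_{N\le C_1w}\eta_N\le\frac C{\sqrt b}\Big(\sqrt w+\sqrt\lambda\,\ln(C_1w)\Big)\le C\sqrt{w/b}\le v$$

for large $b/n$. In either case of Lemma 5, we get $D\le2v$. Thus $\Pr(D>4y)\le C(r/y)^2$ for all $y\ge y_1$, and integration gives $\mathbb E[D\mathbf 1_{D>4y_1}]\le Cr$.

If $\Lambda\le400$, then $y_1\le Cr$ and we are done.

*Intermediate values of $D$.* Suppose $\Lambda>400$. Here the small increases allowed by Lemma 4 could add up to too much. We use (A) to show that there are too few arms with intermediate gaps for this to happen.

Apply Lemma 5 with $y=z$ and $v=z\sqrt\Lambda/10\ge2z$. Call an arm *intermediate* if its gap lies in $(z,2v]$. With $m=m(z)$ and $M=m(2v)$, condition (A) gives

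$$\frac{M-m}M\le\frac rz\,e^{4nv^2}=e^{-0.96\Lambda}.$$

Let $N_0$ be the largest population size not exceeding $C_1nv^2=C_1\Lambda/100$. By Lemma 3(a), a pair of intermediate arms is no more likely to lie in $S_{N_0}$ than any pair from $[m]$. So if there are at least two intermediate arms, the probability that $S_{N_0}$ contains two of them is at most

$$\binom{M-m}2\binom{N_0}2\Big/\binom m2\le C\Lambda^2e^{-1.9\Lambda}.$$

By Lemma 4, for large $b/n$, the value $Q_N$ rises by at most $v/2$ at each stage from size $N_0$ onward, except with probability $e^{-2\Lambda}$.

Outside these exceptional events, once $Q_N\le v$ at a size $N\le N_0$, it stays at most $v$. Indeed, the first larger value would lie in $(v,3v/2]$, so it would be the gap of the only intermediate arm in $S_{N_0}$. The preceding value would then be at most $z\le v/2$, and a rise of $v/2$ could not take it above $v$.

In the second case of Lemma 5, two finalists therefore have gap at most $v$. At most one is intermediate, so $D\le z$. The first case gives $D\le z$ directly. Hence $\Pr(D>z)\le C\Lambda^2e^{-1.9\Lambda}$, and

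$$\mathbb E[D\mathbf 1_{z<D\le4y_1}]\le Cz\Lambda^3e^{-1.9\Lambda}\le Cze^{-\Lambda}=Cr.\qquad∎$$

### A.4. Proof of Thm. 2

After epoch $0$, the arm played in round $t$ is an output of Algorithm 1 with $b\ge t/(4L)$. In epoch $0$, its expected gap is $r^*(0)$. Thm. 1 gives $\mathbb E\Delta_{i_t}\le Cr^*(\lfloor t/(CL)\rfloor)$ for every $t$. Each value of the floor occurs $O(L)$ times and is less than $T$. Sum over $t$ and apply (1). ∎

### A.5. Proof of Thm. 3

*Upper bound.* Assume some gap is positive. For $n\ge1$, let

$$r_n=\int_0^1\left(e^{-n/(2H(y))}+\frac1{m(y)}\sum_{i>m(y)}e^{-n\Delta_i^2}\right)dy,$$

where the first term is zero if $H(y)=0$. Writing $\Delta_i=\int_0^1\mathbf 1_{i>m(y)}\,dy$ shows that $(n,r_n)$ satisfies (A).

Since $H$ is nonincreasing, $r_n\ge ye^{-n/(2H(y))}$. In the notation of (B), this says that $2H(y)\le n/\lambda$. By (3), $h_\rho(m)\le2mH(y)/\rho\le nm/(\lambda\rho)$. Thus $(n,r_n)$ is admissible.

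Geometric summation gives $\sum_{n\ge1}r_n\le3\Phi$. Let $r_0$ be the average gap, which equals $\int_0^1(1-m(y)/k)\,dy\le\Phi$. Proposition 2 and Lemma 3(a) give $\mathbb E\Delta_{i_t}\le Cr_{\lfloor t/(CL)\rfloor}$. Summing over $t$ proves the upper bound.

*Lower bound.* Let $f_n(y)=\Pr(\Delta_J>y)$ for an optimal informed algorithm with $n$ queries, so that $r^*(n)=\int_0^1f_n(y)\,dy$. Put $m=m(y)$. The first inequality of Lemma 1 gives

$$f_n(y)\ge\frac cm\sum_{m<i\le\min\{2m,k\}}e^{-Cn\Delta_i^2}.$$

With $c\le1/2$, this also holds when $f_n(y)>1/2$. The last assertion of Lemma 1 gives $f_n(y)>c_0$ whenever $n<\frac1{Cm}\sum_{i>2m}\Delta_i^{-2}$. Summing each bound over $n\ge0$ and averaging the two yields $\sum_nf_n(y)\ge cH(y)$. Integrate over $y$ and apply (1). ∎

### A.6. Proof of Thm. 4

Here $\Delta_{m+1}-\Delta_m\le1/(2\sqrt{km})$ and $\sum_{i>1}\Delta_i^{-2}\le4k(1+\ln k)$. Therefore

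$$\Phi=\sum_{m<k}\frac{\Delta_{m+1}-\Delta_m}m\sum_{i>m}\Delta_i^{-2}=O(\sqrt k\log k),$$

and Thm. 3 gives the upper bound.

Now take an informed standard algorithm, and suppose $R_T\le k$. Let $J$ be the arm it plays in a uniformly random round. Then $\Pr(J>1)\le R_T/(T\Delta_2)\le2k^{3/2}/T$. For $T\ge Ck^{3/2}$ with $C$ large, Lemma 1 with $m=1$ gives $\mathbb E\nu_i\ge c/\Delta_i^2$ for every $i>1$. Every query is also a play, so $R_T\ge c\sum_{i>1}1/\Delta_i\ge ck$. ∎

### A.7. Proof of Thm. 5

Consider the comparisons made in blocks that lie inside a single segment. By Hoeffding's inequality, with probability at least $1-2T^{-3}$, all their averages are within the corresponding $\eta_j$ of the means. The complementary event contributes at most $1$ to the regret. On the good event, each such block ends with

$$\Delta_{a_j}\le\min\{\Delta_w,\ \Delta_u+4\eta_j\}.\tag{8}$$

Fix a round preceded by exactly $x\ge5$ complete ticks of its segment. Let $j$ be the largest integer with $5\cdot2^j\le x$. Trace the played arm $a_0$ back to the value of $a_1$ used in its block, and continue up to scale $j$. At scale $j'$, this moves back by at most $2^{j'+1}$ ticks. The arm $u$ used at scale $j$ was computed in the preceding block of that scale. All these blocks lie within the last $5\cdot2^j$ ticks, and their positions are deterministic.

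By (8), $\Delta_{a_0}\le\Delta_u+4\eta_j$. Consequently,

$$\Delta_{a_0}\le2\Delta_u+\max\{\Delta_i:\Delta_i\le8\eta_j\}.$$

Thm. 1 gives $\mathbb E\Delta_u\le Cr^*(\lfloor x/C\rfloor)$. Each value of $x$ occurs in at most $P$ rounds. By (1), the first term contributes at most $CP\cdot\mathrm{OPT}_{\tau_s}(\mu^s)$ in segment $s$.

The second term lies in a dyadic range $(d/2,d]$ in at most $\min\{\tau_s,CP\ln T/d^2\}$ rounds, and only if that range contains a gap. Such a range contributes at most $CP\ln T\cdot\min\{\tau_sd,1/d\}$. These minima decrease geometrically on both sides of $d=\tau_s^{-1/2}$, so their sum is $O(B_s)$.

The at most $6P$ rounds with $x<5$ contribute at most $6PB_s$. Finally, $P=O(\log k\log T)$. ∎

### A.8. Proof of Thm. 6

Write $g_i(t)$ for the rewards. We run Algorithm 2 alongside the INF algorithm of Audibert and Bubeck (2009), a standard algorithm with expected regret $O(\sqrt{kT})$ on every fixed reward sequence in $[0,1]$. Let $\alpha_t$ and $\beta_t$ be their proposals in round $t$. The query has one of four types, chosen uniformly and independently:

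1. Make the query of Algorithm 2, which advances only in these rounds.
2. Query $\beta_t$ and give the reward to INF. In all other rounds, give INF the reward $0$.
3. Query $\alpha_t$ and set $x_t=-4g_{\alpha_t}(t)$.
4. Query $\beta_t$ and set $x_t=4g_{\beta_t}(t)$.

For the first two types, set $x_t=0$. Thus $x_t$ is an unbiased estimate of $g_{\beta_t}(t)-g_{\alpha_t}(t)$.

On a stationary instance, each step of Algorithm 2 lasts four rounds in expectation, independently of its run. The proposals $\alpha_t$ therefore have at most four times its regret. On a fixed sequence, condition on the types and apply the INF bound to the rewards $g_i(t)\mathbf 1_{\text{type }2}$. Taking expectations shows that the proposals $\beta_t$ have regret $O(\sqrt{kT})$.

Let $\eta=\min\{1/8,\sqrt{\ln T/T}\}$, $w_1=T^{-2}$ and $w_{t+1}=w_t(1+\eta x_t)$. Play $\beta_t$ with probability $\pi_t=w_t/(1+w_t)$, and $\alpha_t$ otherwise. Since $(1+w_{t+1})/(1+w_t)=1+\eta\pi_tx_t$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

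$$\eta\sum_t\pi_tx_t+T^{-2}\ge\ln(1+w_{T+1})\ge\max\Big\{0,\ \eta\sum_tx_t-2\ln T-16\eta^2T\Big\}.$$

Take expectations. The first entry of the maximum shows that we lose $O(1/T)$ relative to the proposals $\alpha_t$. The second shows that we lose $O(\sqrt{T\log T})$ relative to the proposals $\beta_t$. ∎

### A.9. Proof of Thm. 7

*The informed regret.* Suppose $m\ge1$ *good* arms have mean $1/2+\varepsilon$ and the rest have mean $1/2$. Pick a uniformly random arm. Play and query it until the sum of its observations, each reduced by $1/2+\varepsilon/2$, falls to $-1/\varepsilon$ or below. Then pick again.

By Wald's identity, a bad pick lasts at most $4/\varepsilon^2$ rounds in expectation. For a good pick with running sum $V$, Hoeffding's lemma makes $e^{-4\varepsilon V}$ a supermartingale, so the pick is abandoned with probability at most $e^{-4}$. The expected number of picks is thus at most $2k/m$, and

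$$\mathrm{OPT}_T\le\frac{8k}{m\varepsilon}.\tag{9}$$

*A neglected regime.* Let $\mathcal W$ be the set of powers of $4$ in $[k^{1/4},k^{1/2}]$. Put $n_0=16k$ and $T=\lfloor\gamma n_0|\mathcal W|\rfloor$, where $\gamma$ is a small universal constant. Let $\mathbb E_0$ refer to the given algorithm when all means are $1/2$, and let $\nu_a$ count its queries to label $a$.

For every $\nu\ge0$, summing two geometric series gives

$$\sum_{w\in\mathcal W}\frac1w\min\{1,(\nu w/n_0)^2\}\le\frac{3\nu}{n_0}.$$

So there is $w\in\mathcal W$ such that, with $p=1/w$ and $\varepsilon=\sqrt{w/n_0}\le1/4$,

$$p\,\mathbb E_0\sum_a\min\{1,\varepsilon^4\nu_a^2\}\le3\gamma.\tag{10}$$

Let $X_a$ be the likelihood ratio of mean $1/2+\varepsilon$ to mean $1/2$ for the observations of $a$. Call $a$ *noticed* once $X_a\ge2$, and freeze $X_a$ at that time. Thus $X_a\le3$.

If $W_a$ is the centered sum of these observations, then $\ln X_a\le4\varepsilon W_a$ up to the freezing time. A noticed arm therefore either has $\nu_a>\varepsilon^{-2}$, or has $W_a\ge\ln2/(4\varepsilon)$ within its first $\varepsilon^{-2}$ observations. The Burkholder–Davis–Gundy inequality states that $\mathbb E\max_t|M_t|^4\le C\,\mathbb E[M]^2$ for a martingale started at zero with quadratic variation $[M]$. Applied to the stopped sum $W_a$, it gives

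$${\Pr}_0(a\text{ is noticed})\le C\,\mathbb E_0\min\{1,\varepsilon^4\nu_a^2\}.\tag{11}$$

*The regret in that regime.* Make each arm good independently with probability $p$. By change of measure, the probability that no good arm is noticed by time $T$ equals $\mathbb E_0\prod_af_a$, where

$$f_a=1-p+pX_a\mathbf 1_{a\text{ is not noticed}}.$$

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ln f_a\ge p(X_a-1)-3p\,\mathbf 1_{a\text{ is noticed}}-p^2(X_a-1)^2.$$

Under $\mathbb E_0$, the process $X_a$ is a martingale with $\mathbb E_0X_a=1$ and $\mathbb E_0(X_a-1)^2\le16\varepsilon^2\mathbb E_0\nu_a$. Also, $p^2\varepsilon^2T\le\gamma|\mathcal W|/w\le\gamma$ for large $k$. Jensen's inequality, (10) and (11) now give $\mathbb E_0\prod_af_a\ge e^{-C\gamma}\ge0.9$ for small $\gamma$.

An arm that has not been noticed has posterior probability at most $2p$ of being good. In each round, the learner thus plays a good arm with probability at most $0.1+2p\le0.2$. For large $k$, the number $m$ of good arms is at least $kp/2$ with probability at least $0.9$.

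Hence some realization with $m\ge kp/2$ has $R_T\ge0.7\,\varepsilon T$. It contains both good and bad arms, so $\mathrm{OPT}_T>0$. By (9), $\mathrm{OPT}_T\le16w/\varepsilon=16\varepsilon n_0$. The ratio is at least $0.7\,T/(16n_0)\ge c\log k$. ∎
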